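\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\tri}{\operatorname{tri}}
\newcommand{\wed}{\operatorname{wed}}
\newcommand{\trans}{\operatorname{trans}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Optimal clustering guarantees for triangle-dense networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The transitivity of a network is the fraction of its two-step paths that close into triangles. Gupta, Roughgarden and Seshadhri showed that this one statistic guarantees a clustering, with no generative model. A graph with transitivity $\eps$ has disjoint clusters of radius two, each with edge density and transitivity $\Omega(\eps^4)$, that together hold an $\Omega(\eps^4)$ fraction of the triangles. They asked whether the densities can be improved. This paper shows that the best possible guarantee is $\Theta(\eps^{4/3})$. The clusters that attain it hold a fraction of the triangles that is quasi-polynomial in $\eps$, whatever the size and the degrees of the graph.

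Two further results keep every bound polynomial. A polynomial time algorithm finds clusters in which an $\Omega(\eps)$ fraction of the pairs are edges and an $\Omega(\eps^3)$ fraction of the triples are triangles. A different family of dense clusters holds an $\Omega(\eps^2)$ fraction of the triangles. These three rates are also optimal up to constant factors.
\end{abstract}
\maketitle

\section*{Introduction}

Clustering a network is a basic task in unsupervised learning. Most guarantees for it assume that the network was sampled from a model with planted communities, and that assumption is hard to check. An alternative is to assume only a property that can be measured on the data. Transitivity is a natural choice. It is large in most social networks, it is easy to compute, and it equals one only for disjoint unions of cliques.

\citet{grs} proved that transitivity alone forces community structure. Every graph with transitivity $\eps$ has disjoint clusters of radius two, with edge density and transitivity $\Omega(\eps^4)$, that contain an $\Omega(\eps^4)$ fraction of its triangles. Thus the clusters may be far less transitive than the graph they came from. The first open question in their paper asks whether the dependence of the cluster densities on $\eps$ can be improved.

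This paper determines the optimal dependence. It also determines how many of the triangles the clusters can be guaranteed to hold. The table gives the guarantees up to constant factors, in terms that are defined below. A star marks an entry that is shown to be best possible.

\medskip
\begin{center}
\begin{tabular}{lccc}
\hline
 & tightness & triple density & coverage\\
\hline
\citet{grs} & $\eps^4$ & $\eps^4$ & $\eps^4$\\
Theorem \ref{thm:local} & $\eps^3$ & $\eps^3\ (*)$ & $\eps^4$\\
Theorem \ref{thm:tight} & $\eps^{4/3}\ (*)$ & $\mathrm{poly}(\eps)$ & $\exp(-O(\log^8(2/\eps)))$\\
Theorem \ref{thm:cover} & $\mathrm{poly}(\eps)$ & $\mathrm{poly}(\eps)$ & $\eps^2\ (*)$\\
\hline
\end{tabular}
\end{center}

\subsection{Preliminaries}
Graphs are finite, simple and undirected. A wedge is a pair of edges with a common endpoint. Let $\tri(G)$ and $\wed(G)$ count the triangles and wedges of $G$. The transitivity of $G$ is
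\[\trans(G)=3\tri(G)/\wed(G),\]
and it is zero when there are no wedges. \citet{grs} call it the triangle density.

For a vertex set $S$, the quantities $\tri(S)$, $\wed(S)$, $\trans(S)$ and the edge count $e(S)$ refer to the subgraph of $G$ induced by $S$. The \emph{edge density} of $S$ is $e(S)/\binom{|S|}{2}$ and its \emph{triple density} is $\tri(S)/\binom{|S|}{3}$.

\begin{definition}
A \textbf{cluster} is a set of at least three vertices that induces a subgraph of radius at most two. It is \textbf{$\rho$-tight} if its edge density and its transitivity are both at least $\rho$. A \textbf{family} is a collection of disjoint clusters $S_1,S_2,\dots$, and its \textbf{coverage} is $\sum_j\tri(S_j)/\tri(G)$.
\end{definition}

A family of $\rho$-tight clusters is the $\rho$-tightly-knit family of \citet{grs}. The survey of \citet{rs} states the definition with triple density in place of transitivity. That requirement is stronger, since a cluster of triple density $\rho$ is $\rho$-tight.

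Throughout, $0<\eps\le1$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. The constants in $O(\cdot)$ are also absolute.

\subsection{Previous research}
Three lines of work are closest to this paper.
\begin{enumerate}
\item Triangle counts are widely used to sparsify and cluster networks \citep{satuluri,benson}. \citet{grs} gave such methods a worst case foundation. \citet{bbs} proved a degree-normalized version of their theorem, and \citet{rtr} adapted their algorithm to cover triangle-rich sets. For graphs of bounded degree, \citet{lowband} extract a triangle-rich cluster with the same exponent four. We know of no earlier improvement on that exponent.
\item \citet{km} and \citet{klm} showed that a bipartite graph with no unusually dense large rectangle has nearly uniform codegrees. \citet{afklm} built graph decompositions on this fact. Lemma \ref{lem:count} is their counting lemma, and the passage to a densest three-dimensional box in the proof of Theorem \ref{thm:tight} comes from \citet{klm}.
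\item Restricting to a well chosen neighborhood is the method of dependent random choice \citep{fs}. Theorem \ref{thm:cover} uses conditionally independent copies of random variables, as in \citet{zy}. Its matching example is a Ramanujan complex \citep{lsv}. \citet{hlmoz} bound the triangles in small subsets of such complexes in order to construct expanders.
\end{enumerate}

\section{Clean subgraphs and a local search}\label{sec:local}

All three theorems remove one cluster at a time. This section describes that reduction and then gives the simplest rule for finding a cluster.

\subsection{Clean subgraphs}
Set $\theta=\eps/12$. In a subgraph $H$ of $G$, let $N_x$ and $d_x$ be the neighborhood and the degree of $x$. Let $T_x$ and $T_{xy}$ count the triangles of $H$ on the vertex $x$ and on the edge $xy$.

\begin{definition}
A nonempty subgraph $H$ without isolated vertices is \textbf{clean} if $T_{xy}\ge\theta(d_x+d_y)$ for each of its edges $xy$.
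\end{definition}

In a clean subgraph, adjacent degrees differ by a factor of at most $1/\theta$, and $2T_x\ge\theta d_x^2$. The next lemma is the peeling argument of \citet{grs}.

\begin{lemma}\label{lem:peel}
Let $\trans(G)\ge\eps$. Suppose a rule selects, from the vertices of any clean subgraph $H$, a cluster $S$ of $G$ with $\tri(S)\ge\gamma\sum_{x\in S}T_x$. Then $G$ has a family of such clusters with coverage at least $\gamma/2$.
\end{lemma}

\begin{proof}
Start with $H=G$. Delete isolated vertices and edges with $T_{xy}<\theta(d_x+d_y)$ until $H$ is clean. Then select a cluster and delete its vertices. Repeat until nothing is left.

An edge that lies in a triangle lies in $d_x+d_y-2\ge(d_x+d_y)/2$ wedges, and each wedge is destroyed only once. So the cleaning steps destroy at most $2\theta\wed(G)\le\tri(G)/2$ triangles. Every other triangle is destroyed by the deletion of some cluster $S$, which destroys at most $\tri(S)/\gamma$ of them.
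\end{proof}

\subsection{A search from two seeds}
Algorithm \ref{alg} starts from the neighborhood of one vertex $v$. A second seed $y$ then locates a dense rectangle of edges that have many common neighbors near $v$. The parameter $\lambda$ trades density for coverage.

\begin{algorithm}
\caption{TwoSeeds$(H,\lambda)$}\label{alg}
\begin{algorithmic}
\STATE 1. Let $v$ maximize $T_v$. Set $s=\lceil T_v/d_v\rceil$ and $\ell=\lfloor\lambda s\rfloor$. Starting from $N=N_v$, repeatedly delete a vertex with fewer than $s$ neighbors in $N$.
\STATE 2. For $y\in N$, let $M_y=\{y'\in N: d_{y'}\le d_y\}$. Call $(x,z)\in(N\cap N_y)\times N_y$ \emph{heavy for $y$} if $x$ and $z$ are adjacent and have at least $\theta s$ common neighbors in $M_y$. Choose the $y$ with the largest fraction of heavy pairs.
\STATE 3. Let $X$ be the $s$ vertices $x\in N\cap N_y$ in the most heavy pairs $(x,z)$. Let $Z$ be the $\min(\ell,d_y)$ vertices $z\in N_y$ in the most heavy pairs $(x,z)$ with $x\in X$.
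\STATE 4. Let $Y$ be the $\min(\ell,|M_y|)$ vertices of $M_y$ that form triangles with the most heavy pairs in $X\times Z$. Return $X\cup Y\cup Z\cup\{v,y\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
Let $\trans(G)\ge\eps$ and $1\le\lambda\le\eps^{-1/2}$. Peeling with \texttt{TwoSeeds} takes polynomial time. It returns a family with coverage at least $c\lambda\eps^4$, in which every cluster has edge density at least $c\eps/\lambda^2$ and triple density at least $c\eps^3/\lambda^2$.
\end{theorem}

The choice $\lambda=1$ keeps the coverage of \citet{grs} and gains a factor $1/\eps$ in triple density. The choice $\lambda=\eps^{-1/3}$ improves tightness and coverage together, to $\eps^{11/3}$. At $\lambda=1$ neither density can be improved.

\begin{prop}\label{prop:er}
For every $\eps\le1/12$ and $\delta>0$, there is a graph with transitivity at least $\eps$ in which every family of clusters with edge density at least $3\eps$, or with triple density at least $9\eps^3$, has coverage below $\delta$.
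\end{prop}

Both proofs are in Appendix \ref{app:local}.

\section{The best possible tightness}\label{sec:tight}

A random graph suggests that the clusters could be $\Omega(\eps)$-tight. The following example shows otherwise. Put $q=2\eps$, and take sets $U_1,U_2$ of size $\lfloor qn\rfloor$ and $U_3$ of size $n$. Join $U_1$ to $U_2$ completely. Join each vertex of $U_1\cup U_2$ to each vertex of $U_3$ independently with probability $q$.

This graph has transitivity of order $q$, but its edge density is only of order $q^2$. Suppose a large cluster takes a share $u$ of its vertices from $U_1\cup U_2$. Its edge density is then $O(u^2+qu)$ and its transitivity is $O(q^2/u)$. These bounds meet at $u=q^{2/3}$.

\begin{prop}\label{prop:tight}
For every $\eps\le1/12$ and $\delta>0$, there is a graph with transitivity at least $\eps$ in which every family of $13\eps^{4/3}$-tight clusters has coverage below $\delta$.
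\end{prop}

The main theorem says that no graph is worse than this example.

\begin{theorem}\label{thm:tight}
Every graph with $\trans(G)\ge\eps$ has a family of $c\eps^{4/3}$-tight clusters with coverage at least $\exp(-C\log^8(2/\eps))$.
\end{theorem}

The difficulty is that transitivity is not monotone. A cluster inherits every edge of $G$ between its vertices, including the edges discarded during cleaning, and these can add many wedges and no triangles. The proof therefore finds three sets between which \emph{all} the edges of $G$ are evenly spread, with each of the three densities of order at least $\eps$.

To keep the three densities large at once, the proof fixes the densest rectangle first and the next densest second. This order bounds all three types of wedges in every later restriction. The sizes of the sets are then chosen to balance edge density against transitivity. Appendix \ref{app:tight} gives the details.

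\section{The best possible coverage}\label{sec:cover}

The previous section gave up coverage to gain tightness. This section goes the other way, while keeping the densities polynomial.

\begin{theorem}\label{thm:cover}
Every graph with $\trans(G)\ge\eps$ has a family with coverage at least $c\eps^2$ in which every cluster has triple density at least $(\eps/2)^C$.
\end{theorem}

The proof samples a four-cycle in the neighborhood of a vertex $Z$. One edge of the cycle forms a triangle with $Z$, and this triangle is assigned to a random common neighbor $W$ of the opposite edge. The cluster is cut out from the triangles assigned to one value of $W$.

The exponent two is optimal even if the clusters are not required to be dense.

\begin{prop}\label{prop:cover}
For every $\eps\le1/12$, there is a graph with transitivity at least $\eps$ in which every family has coverage at most $324\eps^2$.
\end{prop}

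Both proofs are in Appendix \ref{app:cover}.

\section{Discussion}

Transitivity $\eps$ forces clusters of tightness $\eps^{4/3}$, clusters of triple density $\eps^3$, and dense clusters with coverage $\eps^2$. None of these rates can be improved without a further assumption on the network. In particular, a graph need not have substantial clusters whose edge density and transitivity both match its own transitivity.

The three optima are attained by different families, and the full trade-off between them remains open. The main remaining question is whether tightness $\eps^{4/3}$ is compatible with polynomial coverage. At polynomial coverage, this paper proves tightness $\eps^3$. Also, Theorem \ref{thm:tight} is an existence result. Its proof searches for densest rectangles, and no efficient algorithm is claimed for it.

\begin{thebibliography}{99}
\bibitem[Abboud et~al.(2024)]{afklm} A.~Abboud, N.~Fischer, Z.~Kelley, S.~Lovett and R.~Meka. New graph decompositions and combinatorial Boolean matrix multiplication algorithms. \emph{STOC}, 2024.
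\bibitem[Basu et~al.(2022)]{bbs} S.~Basu, S.~K. Bera and C.~Seshadhri. Spectral triadic decompositions of real-world networks. arXiv:2211.06352, 2022.
\bibitem[Basu et~al.(2024)]{rtr} S.~Basu, D.~Paul-Pena, K.~Qian, C.~Seshadhri, E.~W. Huang and K.~Subbian. Covering a graph with dense subgraph families, via triangle-rich sets. arXiv:2407.16850, 2024.
\bibitem[Benson et~al.(2016)]{benson} A.~R. Benson, D.~F. Gleich and J.~Leskovec. Higher-order organization of complex networks. \emph{Science}, 353, 2016.
\bibitem[Cartwright and M{\l}otkowski(1994)]{cm} D.~I. Cartwright and W.~M{\l}otkowski. Harmonic analysis for groups acting on triangle buildings. \emph{J. Austral. Math. Soc.}, 56, 1994.
\bibitem[Fox and Sudakov(2011)]{fs} J.~Fox and B.~Sudakov. Dependent random choice. \emph{Random Structures \& Algorithms}, 38, 2011.
\bibitem[Gupta et~al.(2022)]{lowband} C.~Gupta, J.~Hirvonen, J.~H. Korhonen, J.~Studen\'y and J.~Suomela. Sparse matrix multiplication in the low-bandwidth model. arXiv:2203.01297, 2022.
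\bibitem[Gupta et~al.(2016)]{grs} R.~Gupta, T.~Roughgarden and C.~Seshadhri. Decompositions of triangle-dense graphs. \emph{SIAM J. Comput.}, 45, 2016. Definitions and questions as in arXiv:1309.7440.
\bibitem[Hsieh et~al.(2025)]{hlmoz} J.-T. Hsieh, T.-C. Lin, S.~Mohanty, R.~O'Donnell and R.~Y. Zhang. Explicit two-sided vertex expanders beyond the spectral barrier. \emph{STOC}, 2025.
\bibitem[Kelley et~al.(2024)]{klm} Z.~Kelley, S.~Lovett and R.~Meka. Explicit separations between randomized and deterministic number-on-forehead communication. \emph{STOC}, 2024.
\bibitem[Kelley and Meka(2023)]{km} Z.~Kelley and R.~Meka. Strong bounds for 3-progressions. \emph{FOCS}, 2023.
\bibitem[Lubotzky et~al.(2005)]{lsv} A.~Lubotzky, B.~Samuels and U.~Vishne. Explicit constructions of Ramanujan complexes of type $\tilde A_d$. \emph{European J. Combin.}, 26, 2005.
\bibitem[Roughgarden and Seshadhri(2021)]{rs} T.~Roughgarden and C.~Seshadhri. Distribution-free models of social networks. In \emph{Beyond the Worst-Case Analysis of Algorithms}. Cambridge University Press, 2021.
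\bibitem[Satuluri et~al.(2011)]{satuluri} V.~Satuluri, S.~Parthasarathy and Y.~Ruan. Local graph sparsification for scalable clustering. \emph{SIGMOD}, 2011.
\bibitem[Zhang and Yeung(1998)]{zy} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory}, 44, 1998.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:local}}\label{app:local}

\subsection{Proof of Theorem \ref{thm:local}}
\begin{proof}
The set $N_v$ spans $T_v$ edges of $H$, and each deletion in Step 1 removes fewer than $T_v/d_v$ of them. So $N$ is nonempty. From $2T_v\ge\theta d_v^2$,
\[s\ge\theta d_v/2,\qquad T_v\le 2s^2/\theta .\]

Let $\sum_{(x,y)}$ run over ordered adjacent pairs in $N$. There are at least $\theta\sum_{(x,y)}(d_x+d_y)$ ordered triangles $(x,y,z)$ with $x,y\in N$. Fix adjacent $x\in N$ and $z$, and consider their common neighbors $y\in N$ for which $(x,z)$ is not heavy. If $y^*$ is one of largest degree, they all lie in $M_{y^*}$, so there are fewer than $\theta s$ of them. Such triangles therefore number at most $\theta s\sum_{x\in N}d_x\le\theta\sum_{(x,y)}d_x$. This leaves at least
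\[\theta\sum_{(x,y)}d_y=\theta\sum_{y\in N}|N\cap N_y|\,|N_y|\]
triangles in which $(x,z)$ is heavy for $y$. Hence the chosen $y$ has heavy fraction at least $\theta$.

Step 3 does not lower this fraction, so $X\times Z$ contains at least $\theta s|Z|$ heavy pairs, and $|Z|\ge s$. Step 4 keeps a fraction at least $\min(1,\ell/d_v)\ge\lambda\theta/4$ of $M_y$. A triangle has six orderings, so the output $S$ satisfies
\[|S|\le5\lambda s,\qquad e(S)\ge\theta s^2/2,\qquad \tri(S)\ge\lambda\theta^3s^2|Z|/24 .\]
This gives both densities. The radius is at most two because $X\cup Y\cup\{y\}\subset N_v$ and $Z\subset N_y$.

The vertices of $X\cup Z\cup\{v,y\}$ contribute at most $4|Z|T_v$ to $\sum_{x\in S}T_x$. If $|Z|=\ell$, then $Y$ contributes at most $|Z|T_v$. Otherwise $|Z|=d_y<\ell$, and $Y$ contributes at most $\ell d_y^2\le|Z|\ell^2\le|Z|s^2/\theta$. The total is at most $10|Z|s^2/\theta$. Lemma \ref{lem:peel} applies with $\gamma=\lambda\theta^4/240$.
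\end{proof}

\subsection{Proof of Proposition \ref{prop:er}}
\begin{proof}
Consider a graph on at most $2n$ vertices with independent edges. By Hoeffding's inequality and a union bound, with probability tending to one, the edge count between every two vertex sets is within $o(n^2)$ of its mean. Replacing one edge indicator at a time by its mean shows that the wedge and triangle counts of every set are then within $o(n^3)$ of their means.

Apply this to the Erd\H{o}s--R\'enyi graph on $n$ vertices with edge probability $2\eps$. Its transitivity is $2\eps+o(1)$. For fixed $\delta'>0$, every set of at least $\delta'n$ vertices has edge density $2\eps+o(1)$ and triple density $8\eps^3+o(1)$. So the clusters in question have fewer than $\delta'n$ vertices. Together they hold at most $\delta'^2n^3$ triangles. Take $\delta'$ small.
\end{proof}

\section{Proofs for Section \ref{sec:tight}}\label{app:tight}

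\subsection{Proof of Proposition \ref{prop:tight}}
\begin{proof}
Apply the uniform estimates from the previous proof to the graph of Section \ref{sec:tight}. It has $(q^4+o(1))n^3$ triangles and $(4q^3+2q^4+o(1))n^3$ wedges. So its transitivity exceeds $q/2=\eps$ for large $n$.

Suppose $S$ is $5q^{4/3}$-tight and $s=|S|\ge\delta'n$. Put $s_i=|S\cap U_i|$ and $u=(s_1+s_2)/s$. The edge density of $S$ is at most $u^2/2+2qu+o(1)$, which forces $u\ge\frac32q^{2/3}$. The complete bipartite part gives $\wed(S)\ge s_1s_2us/2-O(n^2)$. Hence
\[3\tri(S)\le3q^2s_1s_2s+o(n^3)\le4q^{4/3}\wed(S)+o(n^3).\]
The edge density of $S$ keeps $\wed(S)/n^3$ bounded away from zero, so this contradicts tightness. Since $5q^{4/3}<13\eps^{4/3}$, every $13\eps^{4/3}$-tight cluster has fewer than $\delta'n$ vertices. Conclude as before.
\end{proof}

\subsection{Four lemmas}
Put $L=\log(1/\theta)$ and $\eta=30^{-128}$. A \emph{box} is a product of two or three nonempty finite sets, called its sides. The sides may overlap. A function on a box is \emph{$(p,m)$-bounded} if its mean is at most $p$ on every sub-box whose sides all have at least $m$ elements. Graphs and sets of pairs are identified with their indicator functions.

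One consequence is used repeatedly. If a matrix is $(p,m)$-bounded and has at least $m$ columns, then fewer than $m$ of its rows have mean above $p$.

\begin{lemma}\label{lem:scale}
Given one or two $[0,1]$-valued functions on boxes, let $\varphi(n)$ be their largest mean on a sub-box whose sides have at least $n$ elements. If $\varphi(n)\ge\theta^{10}$ and $\Lambda>1$, then some $n'\in[n\Lambda^{-10L/\eta},n]$ satisfies $\varphi(n'/\Lambda)\le\varphi(n')/(1-\eta)$.
\end{lemma}

\begin{proof}
Try $n'=n\Lambda^{-j}$ for $0\le j\le10L/\eta$. Each failure multiplies $\varphi$ by more than $e^\eta$. If all of them failed, $\varphi$ would exceed one.
\end{proof}

A \emph{$\zeta$-regular triple} at threshold $m\ge1$ consists of sets $U_1,U_2,U_3$ and, for each pair $\{i,j\}$, a function $g_{ij}:U_i\times U_j\to[0,1]$ and a level $p_{ij}>0$. Each $g_{ij}$ must be $(p_{ij},m)$-bounded and have mean at least $(1-\zeta)p_{ij}$.

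Let $U_i^*$ be the set of $x\in U_i$ for which $g_{ij}(x,\cdot)$ has mean at least $(1-\sqrt\zeta)p_{ij}$ for both $j\ne i$. Replacing one set $U_i$ by any nonempty subset of $U_i^*$ gives a $\sqrt\zeta$-regular triple.

\begin{lemma}\label{lem:typical}
Suppose $\sqrt\zeta\le1/30$ and $\sqrt\zeta\,|U_i|\ge2m$ for all $i$. Then $|U_i^*|\ge(1-2\sqrt\zeta)|U_i|$, and $g_{ij}$ has mean at least $p_{ij}/2$ on $U_i^*\times U_j^*$.
\end{lemma}

\begin{proof}
Suppose $\lfloor\sqrt\zeta|U_i|\rfloor+1$ rows of $g_{ij}$ have mean below $(1-\sqrt\zeta)p_{ij}$. The other rows number at least $m$, so together they have mean at most $p_{ij}$. The overall mean is then below $(1-\zeta)p_{ij}$, a contradiction. This proves the first claim.

The set $U_j\setminus U_j^*$ lies in a set of size between $m$ and $2\sqrt\zeta|U_j|$. By boundedness, the sum of $g_{ij}$ over $U_i^*\times U_j^*$ is at least $(1-3\sqrt\zeta)p_{ij}|U_i^*||U_j|$.
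\end{proof}

The next lemma is due to \citet{klm}; see also \citet{afklm}. A proof is included to fix the constants.

\begin{lemma}\label{lem:count}
Let $k\ge2$ be even. Let $a:X\times Z\to[0,M]$ and $b:Y\times Z\to[0,M]$ be $(\frac{30}{29},m)$-bounded, with every row mean equal to one. If $|X|,|Y|,|Z|\ge16kM^{16k}m$, then $\E_z\,a(x,z)b(y,z)\ge1/2$ for all but a $2^{1-k}$ fraction of the pairs $(x,y)$.
\end{lemma}

\begin{proof}
All variables are uniform and independent. Put $\beta=\frac{30}{29}$ and $\gamma=1/(16kM^{16k})$. For $[0,1]$-valued $f$ and $g$,
\[\E\, f(x)g(z)a(x,z)\le\beta\,\E\, f(x)g(z)+\gamma M.\]
For indicators this follows from boundedness, and the general case follows by averaging over level sets.

Let $D_a(x,x')=\E_z(a(x,z)-1)(a(x',z)-1)$. Then
\[\E(1+D_a)^{8k}=\E\prod_{j=1}^{8k}a(x,z_j)a(x',z_j).\]
Remove the $16k$ factors one at a time, applying the previous inequality with the other variables fixed. Since $\beta^{16}\le2$, the expectation is at most $\beta^{16k}(1+16k\gamma M^{16k})\le2^{k+1}$.

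Every moment $\E D_a^j=\E_{z_1,\dots,z_j}\big(\E_x\prod_{l}(a(x,z_l)-1)\big)^2$ is nonnegative. So $\binom{8k}{k}\E D_a^k\le2^{k+1}$, which gives $\E D_a^k\le2\cdot4^{-k}$. The same holds for $b$.

Finally, let $D(x,y)=\E_z(a(x,z)-1)(b(y,z)-1)=\E_z\,a(x,z)b(y,z)-1$. Cauchy--Schwarz over $z_1,\dots,z_k$ gives $\E D^k\le(\E D_a^k\,\E D_b^k)^{1/2}\le2\cdot4^{-k}$. Apply Markov's inequality.
\end{proof}

The last lemma controls the edges inside one side.

\begin{lemma}\label{lem:side}
Let $0<r\le1$, and let $N$ be a set of $n\ge1$ neighbors of a vertex $v$ in $G$. Either $N\cup\{v\}$ is a $(3r/4)$-tight cluster with at least $r^3n^3/8$ triangles, or, for every positive integer $s\le rn/4$, some $s$ vertices of $N$ span at most $8r^2s^3$ wedges.
\end{lemma}

\begin{proof}
Suppose some $N'\subset N$ has $|N'|\ge rn/2$ and $2e(N')\le r|N'|^2$. At least half of its vertices have at most $2r|N'|$ neighbors in $N'$. They form a set $N''$ with at most $8r^2|N''|^3$ wedges. A random $s$-subset of $N''$ has at most $8r^2s^3$ wedges in expectation.

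Otherwise, let $k_x$ be the number of neighbors of $x$ in $N$. Then $2e(N)>rn^2$, so $\sum_{x\in N}k_x^2\ge r^2n^3$. Taking $N'$ to be each neighborhood of size at least $rn/2$ gives
\[6\tri(N)\ge r\Big(\sum_{x\in N} k_x^2-\frac{r^2n^3}{4}\Big)\ge\frac{3r}{4}\sum_{x\in N} k_x^2 .\]
Thus $\trans(N)\ge3r/4$ and $\tri(N)\ge r^3n^3/8$. Adding $v$ keeps the edge density at least $r$. It adds $e(N)$ triangles and $\binom n2+2e(N)\le3e(N)/r$ wedges.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}
\begin{proof}
Let $K\ge100/\eta$ be a large absolute constant, and put $\Lambda_i=\exp((KL)^{8-i})$ for $0\le i\le6$. The constants in $O(\cdot)$ below do not depend on $K$.

Let $H$ be clean, with maximum degree $d$. It suffices to find a $c\theta^{4/3}$-tight cluster $S\subset V(H)$ with
\begin{equation}\label{eq:goal}
|S|\ge d/\Lambda_0,\qquad \tri(S)\ge\theta^{O(1)}|S|^3 .
\end{equation}
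Indeed, $\sum_{x\in S}T_x\le|S|d^2$, so Lemma \ref{lem:peel} then applies with $\gamma=\theta^{O(1)}\Lambda_0^{-2}$. If $d\le\Lambda_0$, a single triangle will do. Assume $d>\Lambda_0$.

\medskip\noindent\textbf{Scales.}
Lemma \ref{lem:scale} is used six times. The $i$th use takes $\Lambda=\Lambda_i$ and returns a scale $n_i$. Its \emph{threshold} is $m_i=n_i/\Lambda_i$. The first use starts from scale $d$, and use $i+1$ starts from a scale between $\theta^{O(1)}n_i$ and $n_i$. Because $\Lambda_i^{10L/\eta}\le\Lambda_{i-1}^{1/10}$, for large $K$,
\[1\le d/\Lambda_0\le m_1\le m_2\le\dots\le m_6 .\]
So a bound obtained at one threshold still holds at the later ones.

From use $i$ until the next use or the end of the proof, every side has at least $\theta^{O(1)}n_i$ elements. Since $\Lambda_i\ge\exp(K^2L^2)$,
\begin{equation}\label{eq:large}
\text{every side has at least $e^{KL^2}m$ elements, where $m$ is the latest threshold.}
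\end{equation}
This supplies all the size conditions needed below.

\medskip\noindent\textbf{Step 1: the densest rectangle.}
If $d_v=d$, then $H$ has mean at least $\theta$ on $N_v\times N_v$. Apply Lemma \ref{lem:scale} to $H$ on $V(H)\times V(H)$. It gives a box $X\times Y$ with mean $p\ge\theta$, and $H$ is $(2p,m_1)$-bounded. By averaging, assume $|X|=|Y|=n:=\lceil n_1\rceil$.

Repeatedly delete from either side a vertex with fewer than $pn/3$ neighbors in the other. This removes fewer than $2pn^2/3$ adjacent pairs. So the sides remain nonempty, and their sizes lie between $pn/3$ and $n$.

Let $E_X\subset X\times V(H)$ and $E_Y\subset Y\times V(H)$ be the sets of pairs adjacent in $H$. Call $(x,y,z)$ \emph{live} if $xy$ is an edge of $H$, $(x,z)\in E_X$ and $(y,z)\in E_Y$. Put $\kappa=\theta p/6\ge\theta^3$. Since $H$ is clean, the number of live triples is at least
\[\theta\sum_{(x,y)\in X\times Y\text{ adjacent}}(d_x+d_y)\ \ge\ 2\kappa n\,(|E_X|+|E_Y|).\]
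Repeatedly delete from $E_X$ or $E_Y$ a pair that lies in fewer than $\kappa n$ live triples. At least half of the triples stay live. Let $F$ be their indicator, and let $Z$ be the set of their third coordinates.

Each adjacent pair $(x,y)$ began in at least $4\kappa n$ live triples, so $|Z|\ge2\kappa n$. Each $z\in Z$ lies in a surviving pair of $E_Y$, and hence in at least $\kappa n$ pairs of $E_X$. So $E_X$ has mean at least $\kappa$ on $X\times Z$.

\medskip\noindent\textbf{Step 2: the next densest rectangle.}
Apply Lemma \ref{lem:scale}, from scale $\kappa n$, to the two functions $E_X$ on $X\times Z$ and $E_Y$ on $Y\times Z$. It gives $q\ge\kappa$ such that both are $(2q,m_2)$-bounded. By symmetry, assume the mean $q$ is attained by $E_X$, on a box $X'\times Z'$. Step 1 implies $q\le2p$. On $X'\times Y\times Z'$, the mean of $F$ is at least $q\kappa=\theta pq/6\ge\theta^6$.

\medskip\noindent\textbf{Step 3: a regular triple.}
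Apply Lemma \ref{lem:scale} to $F$ on $X'\times Y\times Z'$. It gives a box $V_1\times V_2\times V_3$ on which $F$ has mean $\mu\ge\theta pq/6$ and is $(\mu/(1-\eta),m_3)$-bounded. For $\{i,j,k\}=\{1,2,3\}$, let $f_{ij}$ be the average of $F$ over the coordinate in $V_k$. These three functions form an $\eta$-regular triple, with all levels equal to $\mu/(1-\eta)$.

\emph{Claim.} Suppose $S_i\subset V_i$ and $S_j\subset V_j$ have at least $m_3$ elements, and $f_{ij}$ has mean at least $\mu/2$ on $S_i\times S_j$. Then $G$ has mean at least $\theta/192$ on a sub-box that keeps at least a $\mu/4$ fraction of each side.

To prove the claim, note that the relations $H$, $E_X$ and $E_Y$ defining $F$ have bounds $2p$, $2q$ and $2q$. Since $q\le2p$, the product of any two bounds is at most $8pq$. For $u\in V_k$, let $\alpha_u$ and $\beta_u$ be the fractions of $S_i$ and $S_j$ related to $u$. All but $2m_3$ vertices $u$ satisfy $\alpha_u\beta_u\le8pq$, and $2m_3\le\mu|V_k|/4$ by \eqref{eq:large}. So for some such $u$, the slice of $F$ at $u$ has mean at least $\mu/4$ on $S_i\times S_j$. The slice is supported on edges of $G$ between the two sets related to $u$. Therefore $\alpha_u,\beta_u\ge\mu/4$, and the mean of $G$ between these sets is at least $\mu/(32pq)\ge\theta/192$.

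\medskip\noindent\textbf{Step 4: restoring all edges between the sides.}
Start from $U_i=V_i$ and $g_{ij}=f_{ij}$, and treat the three pairs $\{i,j\}$ in turn. Suppose the current triple is $\zeta$-regular. By Lemma \ref{lem:typical}, the claim applies to $U_i^*\times U_j^*$. So Lemma \ref{lem:scale} applies to $G$ on $U_i^*\times U_j^*$, and it returns a box with mean $p'\ge\theta/192$.

Replace $U_i$ and $U_j$ by the sides of this box. Replace $g_{ij}$ by $G$, with level $\min\{1,p'/(1-\eta)\}$. The third set is unchanged, and the new sides lie in $U_i^*$ and $U_j^*$. So the new triple is $\sqrt\zeta$-regular.

After three rounds the triple is $\eta^{1/8}$-regular at threshold $m=m_6$. All three functions equal $G$, and every side has at least $n_6$ elements. Relabel the sides so that
\[1\ge P=p_{12}\ \ge\ Q=p_{13}\ \ge\ R=p_{23}\ \ge\ \theta/192 .\]

\medskip\noindent\textbf{Step 5: choosing the sizes.}
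Define
\[\sigma=\min\{R^{-1/3},P/Q\},\quad a_1=\frac{\sigma R}{P},\quad a_2=\frac{\sigma Q}{P},\quad a_3=1,\quad s=\Big\lfloor\frac{R^2n_6}{16}\Big\rfloor .\]
Then $\sigma\ge1$ and $R\le a_1\le a_2\le1$. For either value of $\sigma$,
\begin{equation}\label{eq:edge}
Pa_1a_2=\sigma^2QR/P\ge R^{4/3}.
\end{equation}

Treat $i=1,2,3$ in turn. By averaging, some vertex $v_i$ of another side is adjacent in $G$ to a set $N\subset U_i^*$ with $|N|\ge Rn_6/4$. Apply Lemma \ref{lem:side} with $r=R$. In its first case, $N\cup\{v_i\}$ is $(3R/4)$-tight and satisfies \eqref{eq:goal}, so the proof is complete. In its second case, replace $U_i$ by $\lceil a_is\rceil$ vertices of $N$ that span at most $8R^2s^3$ wedges.

The resulting triple is $\zeta$-regular with $\sqrt\zeta=\eta^{1/128}=1/30$. Let $S$ consist of $v_1$, the set $U_1$, and those vertices of $U_2\cup U_3$ that have a neighbor in $U_1$. Since $v_1$ is adjacent to all of $U_1$, the radius of $S$ is at most two. Also $m\le|S|\le4s$.

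\medskip\noindent\textbf{Step 6: edges and triangles.}
The set $S$ contains every edge between $U_1$ and $U_2$. By \eqref{eq:edge}, its edge density is at least $cR^{4/3}$.

Divide each row of $G$ on $U_1^*\times U_3$, and on $U_2^*\times U_3$, by its mean. The resulting functions are $(\frac{30}{29},m)$-bounded, with values at most $M=2/R$. Let $k$ be the least even integer with $2^{1-k}\le R/4$. Then $16kM^{16k}=e^{O(L^2)}$, so Lemma \ref{lem:count} applies by \eqref{eq:large}.

Thus all but an $R/4$ fraction of the pairs in $U_1^*\times U_2^*$ have at least $QR|U_3|/3$ common neighbors in $U_3$. By Lemma \ref{lem:typical}, at least a $P/2$ fraction of the pairs are edges. Hence
\[\tri(S)\ge c\,\Theta s^3,\qquad\text{where }\Theta=PQRa_1a_2\ge R^{10/3}.\]
In particular, \eqref{eq:goal} holds.

\medskip\noindent\textbf{Step 7: wedges.}
Let $d_j(x)$ be the number of neighbors of $x$ in $U_j$, in the graph $G$. Then
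\[\wed(S)\le Cs^2+C\sum_{i,j}\sum_{x\in U_i}d_j(x)^2 .\]
By Step 5, a term with $i=j$ is at most $16R^2s^3+s^2$. For $i\ne j$, all but $m$ vertices of $U_i$ have $d_j(x)\le p_{ij}|U_j|$. So that term is at most $Ca_ia_j^2p_{ij}^2s^3+ms^2$, and $ms^2\le R^2s^3$ by \eqref{eq:large}. The six ratios $a_ia_j^2p_{ij}^2/\Theta$ are
\[\begin{array}{c|cccccc}
(i,j)&(1,2)&(2,1)&(1,3)&(3,1)&(2,3)&(3,2)\\ \hline
\text{ratio}&\sigma/R&\sigma/Q&1/(\sigma R)&1/P&1/(\sigma Q)&1/P
\end{array}\]
Each is at most $\sigma/R\le R^{-4/3}$. Also $R^2\le R^{-4/3}\Theta$. Therefore $\wed(S)\le CR^{-4/3}\Theta s^3$ and $\trans(S)\ge cR^{4/3}$. Since $R\ge\theta/192$, the cluster is $c\theta^{4/3}$-tight.
\end{proof}

\section{Proofs for Section \ref{sec:cover}}\label{app:cover}

\subsection{Proof of Theorem \ref{thm:cover}}
\begin{proof}
Work in a clean subgraph $H$. Put $r_x=2T_x$ and $L=\log(1/\theta)$.

Let $(A,B,Z)$ be a uniform ordered triangle. Given it, independently draw a uniform common neighbor $W$ of $A,B$ and a uniform common neighbor $X$ of $B,Z$. Then draw $Y$ from the conditional law of $B$ given $(A,X,Z)$, using fresh randomness.

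The tuples $(A,Y,X,Z)$ and $(A,B,X,Z)$ have the same law. So $ABW$, $XBZ$, $AYZ$ and $XYZ$ are all uniform ordered triangles, and
\begin{equation}\label{eq:ci}
X\perp(A,W)\mid B,Z,\qquad Y\perp(B,W)\mid A,X,Z,\qquad X\perp A\mid Y,Z .
\end{equation}

\medskip\noindent\textbf{Pointwise information.}
Let $h(U|V)$ be the random variable $-\log\Pr(U|V)$, evaluated at the sampled values. Let $i(U;U'|V)=h(U|V)-h(U|U'V)$. These satisfy the usual chain rules exactly. By Markov's inequality, each inequality of the form
\[h(U|VV')\le h(U|V)+\log10^7,\qquad h(U|V)\le\log|\mathrm{supp}(U|V)|+\log10^7\]
fails with probability at most $10^{-7}$. Fewer than $100$ instances are used below. Let $\mathcal E_1$ be the event that they all hold.

Write $\gtrsim$ and $\lesssim$ for inequalities up to an additive absolute constant. For a uniform ordered triangle $UU'V$, cleanliness gives
\begin{equation}\label{eq:L}
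i(U;U'|V)\lesssim\log d_V-\log T_{U'V}\le L .
\end{equation}

\medskip\noindent\textbf{A favorable orientation.}
Let $\mathcal E_2$ be the event that
\[i(A;X|Z)\ge\max\{i(Z;W|A),\,i(Z;W|B)\}\quad\text{and}\quad d_W\le d_Z .\]
Given $(A,B,Z)=(a,b,z)$, let $\psi(a,b,z)$ be a number that $i(Z;W|B)$ exceeds with probability at most $1/100$, and equals or exceeds with probability at least $1/100$. By symmetry, $\psi(b,a,z)$ plays the same role for $i(Z;W|A)$, and $\psi(b,z,a)$ does so for $i(A;X|Z)$.

With probability at least $1/6$, the value $\psi(B,Z,A)$ is the largest over the six orderings of the triangle. Given $(A,B)$, the vertices $W$ and $Z$ are independent and identically distributed. So with probability at least $11/12$, we have $\Pr(d_W\le d_Z|A,B,Z)\ge1/12$. Both properties hold with probability at least $1/12$.

Given such a triangle, with probability at least $1/12-2/100>1/20$, the vertex $W$ has $d_W\le d_Z$ and exceeds neither of its two quantiles. Independently, $X$ reaches its quantile with probability at least $1/100$. Thus $\Pr(\mathcal E_2)\ge1/24000$, and $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has probability at least $3\cdot10^{-5}$. The estimates below hold on $\mathcal E$.

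\medskip\noindent\textbf{Two estimates.}
The last relation in \eqref{eq:ci} gives $i(A;Y|XZ)=i(A;Y|Z)-i(A;X|Z)$. So by \eqref{eq:L}, $h(Y|AXZ)\gtrsim h(Y|XZ)-L+i(A;X|Z)$. Using \eqref{eq:ci} and then $\mathcal E_2$,
\begin{align}
h(XYZ|WB)&\gtrsim h(Z|B)-i(Z;W|B)+h(X|BZ)+h(Y|AXZ)\notag\\
&\gtrsim h(XZ|B)+h(Y|XZ)-L.\label{eq:B}
\end{align}
Also $h(X|BZ)\gtrsim h(X|Z)-L=h(X|AZ)+i(A;X|Z)-L$. Conditioning the pair $XY$ further on $B$,
\begin{align}
h(XYZ|WA)&\gtrsim h(Z|A)-i(Z;W|A)+h(X|BZ)+h(Y|AXZ)\notag\\
&\gtrsim h(XYZ|A)-L=h(YZ|A)+h(X|YZ)-L.\label{eq:A}
\end{align}

Subtract $h(X|WB)\lesssim h(X|B)$ from \eqref{eq:B} and use \eqref{eq:L}. This gives
\[h(YZ|XW)\gtrsim h(Z|XB)+h(Y|XZ)-L\gtrsim h(YZ|X)-2L .\]
The same argument applies to $Z$ in \eqref{eq:B} and to $Y$ in \eqref{eq:A}. Since $h(YZ|X)=\log r_X$,
\begin{equation}\label{eq:xyz}
h(XYZ|W)-h(U|W)\gtrsim\log r_U-2L\qquad\text{for }U=X,Y,Z .
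\end{equation}

Next, $T_{XZ}$ and $T_{YZ}$ are at least $\theta d_Z\ge\theta d_W$. So \eqref{eq:B} and \eqref{eq:A} also give
\begin{equation}\label{eq:abw}
h(XYZ|W)\gtrsim\log\big(d_W\max\{r_A,r_B\}\big)-2L\gtrsim\log r_W-2L .
\end{equation}
The last step uses $\log(r_W/T_{BW})=h(B|W)\lesssim\log d_W$ and $T_{BW}\le r_B$.

\medskip\noindent\textbf{An upper bound.}
All six vertices are within distance two of $W$, so their degrees are within a factor $\theta^{-2}$ of $d_W$. Now
\[i(A;W|BZ)=h(W|BZ)-h(W|AB)\lesssim i(W;A|B)\lesssim L .\]
Hence $h(A|BZW)\ge\log d_W-O(L)$, and the same holds with $A$ and $B$ exchanged. It follows that $h(AB|ZW)\ge2\log d_W-O(L)$.

Counting supports gives $h(ABZ|W)\le3\log d_W+O(L)$ and $h(XY|ZW)\le2\log d_W+O(L)$. Therefore
\begin{equation}\label{eq:upper}
h(XYZ|W)=h(ABZ|W)-h(AB|ZW)+h(XY|ZW)\le3\log d_W+O(L).
\end{equation}

\medskip\noindent\textbf{The cluster.}
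Fix $w$ with $\Pr(\mathcal E|W=w)\ge3\cdot10^{-5}$. Let $\nu$ be the law of $(X,Y,Z)$ given $W=w$, with marginals $\nu_1,\nu_2,\nu_3$. Define
\[\pi(u)=\nu_1(u)+\nu_2(u)+\nu_3(u)+\frac{1\{u\in N_w\}}{d_w}+1\{u=w\},\]
so that $\sum_u\pi(u)=5$.

Call $(x,y,z)$ \emph{good} if it extends to an outcome $(a,b,w,x,y,z)$ in $\mathcal E$ of positive probability, and fix one such extension. By \eqref{eq:xyz} and \eqref{eq:abw}, there is an absolute constant $c_0>0$ such that each of the six vertices $u$ of the extension satisfies
\[\pi(u)/r_u\ge c_0\theta^2\nu(x,y,z).\]

For $t>0$, let $\mathcal T_t$ be the set of good triples with $c_0\theta^2\nu(x,y,z)\ge t$. Let $S_t$ be the union of their extensions. Then
\[\int_0^\infty|\mathcal T_t|\,dt\ge c\theta^2,\qquad\int_0^\infty\sum_{u\in S_t}r_u\,dt\le5 .\]
So some nonempty $S=S_t$ satisfies
\begin{equation}\label{eq:final}
6\tri(S)\ge|\mathcal T_t|\ge c\theta^2\sum_{u\in S}r_u .
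\end{equation}
Each extension contains the paths $wbx$, $way$ and $waz$. So $S$ has radius at most two.

By \eqref{eq:upper}, there are at most $\theta^{-O(1)}d_w^3$ good triples. Every $u\in S$ has $r_u\ge\theta d_u^2\ge\theta^5d_w^2$. So \eqref{eq:final} gives both $|S|\le\theta^{-O(1)}d_w$ and $\tri(S)\ge c\theta^7d_w^2|S|$. Hence the triple density of $S$ is at least $\theta^{O(1)}$. By \eqref{eq:final}, Lemma \ref{lem:peel} applies with $\gamma=c\theta^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cover}}
\begin{proof}
Choose a prime $q$ between $1/(6\eps)$ and $1/(3\eps)$. Let $\mathcal B$ be the infinite graph of the Bruhat--Tits building of $\mathrm{PGL}_3(\mathbb F_q((t)))$. The proof uses the following known facts \citep{cm,lsv}.
\begin{enumerate}
\item Each neighborhood in $\mathcal B$ induces the incidence graph of the projective plane of order $q$. That graph has $2(q^2+q+1)$ vertices and degree $q+1$.
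\item The clique complex of $\mathcal B$ is two-dimensional and contractible.
\item The adjacency operator of $\mathcal B$ has norm $6q$ on $\ell^2$.
\item There is a finite quotient $G$ of $\mathcal B$ in which every ball of radius two induces the same graph as such a ball in $\mathcal B$.
\end{enumerate}

By (1), each vertex of $G$ lies in $(q+1)(q^2+q+1)\ge q^3$ triangles, and
\[\trans(G)=\frac{q+1}{2q^2+2q+1}\ge\frac1{3q}\ge\eps .\]
By (4), any cluster $S$ of $G$ is isomorphic to an induced subgraph of $\mathcal B$. By (3), $e(S)\le3q|S|$. By (2), the boundary map from $2$-chains to $1$-chains is injective, so $\tri(S)\le e(S)$.

If $G$ has $n$ vertices, a family therefore holds at most $3qn$ triangles, out of at least $q^3n/3$. Its coverage is at most $9/q^2\le324\eps^2$.
\end{proof}

\end{document}
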